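# Inverse norms of tridiagonal near Toeplitz matrices with non-dominant Toeplitz part, and new bounds for Khintchine's inhomogeneous constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the inverse of $\mathrm{tridiag}(-1,b,-1)$, $|b|<2$, can be made by replacing its two diagonal corner entries with a real number $\widetilde b$ that is independent of the order $n$. For every such $b$, some corner keeps the infinity norm of the inverse below $(24+o(1))\,n^2/(\pi^2\sqrt{4-b^2})$. For almost every $b$, no corner achieves this bound with $21$ in place of $24$.

For almost every $b$, the optimal constant is $4/\kappa$, where $\kappa$ is the best constant in Khintchine's theorem on one-sided inhomogeneous approximation. We prove that $1/6\le\kappa\le0.19$. The best earlier bounds known to us are $0.1407$ and $0.2114$, from 1953. The exact value of $\kappa$ is not determined. We also give consequences for the fixed-point iteration for Fisher's problem.

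## 1 Introduction

Boundary conditions turn the Toeplitz matrix of a three-point difference scheme into a near Toeplitz matrix. After scaling, the symmetric case is

$$
\widetilde T_n=\begin{bmatrix}\widetilde b&-1&&&\\-1&b&\ddots&&\\&\ddots&\ddots&\ddots&\\&&\ddots&b&-1\\&&&-1&\widetilde b\end{bmatrix}\in\mathbb R^{n\times n},\qquad n\ge3 .
$$

Throughout, $b$ and $\widetilde b$ are real and do not depend on $n$.

The size of the inverse matters in nonlinear problems. Consider the fixed-point iteration

$$
\boldsymbol u^{k+1}=h^2\,\widetilde T_n^{-1}f(\boldsymbol u^k),\qquad h=L/n, \tag{1.1}
$$

where $f$ has Lipschitz constant $L_c$. The iteration is a contraction when

$$
h^2L_c\|\widetilde T_n^{-1}\|_\infty<1. \tag{1.2}
$$

For large $n$, this criterion is therefore governed by $n^{-2}\|\widetilde T_n^{-1}\|_\infty$.

Explicit inverses of such matrices can be found in [2, 10, 11]. Kurmanbek, Erlangga and Amanbek [6] divide the search for effective norm bounds into the cases $|b|>2$, $|b|=2$ and $|b|<2$. They treat the first in [6], where the norm is bounded in $n$ for $b>2$, $\widetilde b\ge1$. They treat the second in [7], where it is asymptotic to $n^2/8$ for $b=2$, $\widetilde b>1$.

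In this paper we ask how good such bounds can be in the third case, when the corner is chosen as favorably as possible. For $|b|<2$, let

$$
\Lambda(b,\widetilde b)=\pi^2\sqrt{4-b^2}\;\limsup_{n\to\infty}\frac{\|\widetilde T_n^{-1}\|_\infty}{n^2},
$$

where the norm is $+\infty$ if $\widetilde T_n$ is singular.

The corner acts as the shift in an inhomogeneous Diophantine problem. Write $\langle x\rangle$ for the distance from $x$ to the nearest integer, and put

$$
\mu(\alpha,\eta)=\liminf_{n\to+\infty}n\langle n\alpha-\eta\rangle,\qquad
\mu(\alpha)=\sup_{\eta\in\mathbb R}\mu(\alpha,\eta),\qquad
\kappa=\inf_{\alpha\notin\mathbb Q}\mu(\alpha).
$$

We show that $\inf_{\widetilde b}\Lambda(b,\widetilde b)\le4/\kappa$ for every $b\in(-2,2)$, with equality for almost every $b$.

Khintchine [5] proved that $\kappa>0$. After work of Davenport [1] and Prasad [8], Godwin [4] obtained $0.1407<\kappa<0.2114$. We know of no later improvement. These two figures are quoted from memory and are not used below. The constant in which $n$ runs through integers of both signs is a different one. Our main result improves both of Godwin's bounds:

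$$
\frac16\le\kappa\le\frac{19}{100}. \tag{1.3}
$$

This leaves about a third of the earlier interval, and it gives $21<4/\kappa\le24$.

The inverse formula in Section 2 is classical. So is the tracking of $\eta$ through the gaps of the sequence $n\alpha$; see [9]. The passage to almost every $\alpha$ is a standard use of compactness and ergodicity. The new ingredients are an inequality that reproduces itself under a change of scale, which gives $1/6$, and an explicit block of partial quotients, which gives $19/100$.

Section 2 relates the norm to $\mu(\alpha,\eta)$. Section 3 constructs good corners, and Section 4 proves the lower bound that holds for all corners. Section 5 returns to the iteration (1.1). Appendix A contains a finite verification in rational arithmetic.

## 2 Preliminary results

There are unique $\varphi,\psi\in(0,\pi)$ with

$$
b=2\cos\varphi,\qquad \widetilde b=\cos\varphi+\sin\varphi\cot\psi .
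$$

Set

$$
\alpha=\frac\varphi\pi,\qquad \eta=\alpha-\frac{2\psi}{\pi},\qquad
\sigma_i=\sin((i-1)\varphi+\psi),\qquad \delta_n=\sin\pi(n\alpha-\eta).
$$

For fixed $b$, every value of $\eta$ modulo $1$ is obtained from some real $\widetilde b$.

**Lemma 2.1 (Inverse).** *The matrix $\widetilde T_n$ is nonsingular if and only if $\delta_n\ne0$. In that case $\widetilde T_n^{-1}=V/(\delta_n\sin\varphi)$, where $V$ is symmetric and $v_{i,j}=\sigma_j\sigma_{n+1-i}$ for $i\ge j$.*

*Proof.* We have $\sigma_2=\widetilde b\sigma_1$ and $\sigma_{i+1}+\sigma_{i-1}=b\sigma_i$. Hence $(\sigma_i)$ is annihilated by the first $n-1$ rows of $\widetilde T_n$, and $(\sigma_{n+1-i})$ by the last $n-1$ rows. It follows that $\widetilde T_nV$ is diagonal, with entries

$$
\sigma_{j+1}\sigma_{n+1-j}-\sigma_j\sigma_{n-j}=\sin\varphi\,\sin((n-1)\varphi+2\psi)=\delta_n\sin\varphi .
$$

Since $v_{n,1}=\sin^2\psi\neq0$, both statements follow. ∎

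**Lemma 2.2 (Norms).** *For $|b|<2$,*

$$
\|\widetilde T_n^{-1}\|_2\le\|\widetilde T_n^{-1}\|_\infty\le\frac{n}{|\delta_n|\sin\varphi}. \tag{2.1}
$$

*If $\alpha$ is irrational, then*

$$
\Lambda(b,\widetilde b)=\frac4{\mu(\alpha,\eta)},\qquad
\limsup_{n\to\infty}\frac{\|\widetilde T_n^{-1}\|_2}{n^2}=\frac{\Lambda(b,\widetilde b)}{4\pi\sqrt{4-b^2}}. \tag{2.2}
$$

*Proof.* The bound (2.1) follows from symmetry and $|v_{i,j}|\le1$.

Let $\alpha$ be irrational. By equidistribution, $S_k:=\sum_{j\le k}|\sigma_j|=2k/\pi+o(k)$. The $i$-th absolute rowsum of $V$ is

$$
|\sigma_{n+1-i}|S_i+|\sigma_i|S_{n-i},
$$

which is at most $2n/\pi+o(n)$, uniformly in $i$. We can also fix $i$ with $|\sigma_i|$ arbitrarily close to $1$. Therefore $\|V\|_\infty=2n/\pi+o(n)$. Since $\liminf n|\delta_n|=\pi\mu(\alpha,\eta)$ and $2\sin\varphi=\sqrt{4-b^2}$, the first identity follows.

By (2.1), orders with $|\delta_n|\ge n^{-1/2}$ contribute zero to both upper limits. For the remaining orders, $\sigma_{n+1-i}=\pm\sigma_i+O(|\delta_n|)$, with a sign independent of $i$. Thus $V=\pm\sigma\sigma^T+O(|\delta_n|)$ entrywise, and

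$$
\|V\|_2=\sum_{i\le n}\sigma_i^2+o(n)=n/2+o(n).
$$

The ratio of the two norms tends to $\pi/4$ along these orders, which gives the second identity. ∎

## 3 Upper bounds for a well-chosen corner

In this section,

$$
c=\frac16,\qquad a=\frac59,\qquad t=\frac ca=\frac3{10},\qquad \rho_i=\frac c{i+a}=\frac3{18i+10}.
$$

Call $y$ **$N$-free for $\alpha$** if $\langle i\alpha-y\rangle\ge\rho_i$ for $0\le i\le N$. The condition for $i=0$ says that $y\in[t,1-t]$ modulo $1$. We shall obtain an $N$-free point for $\alpha$ from an $(N-1)$-free point for another number $\alpha'$.

### 3.1 Change of scale

Let $p/m$ be a fraction in lowest terms with $m\ge1$, and let $pp^*\equiv1\pmod m$. Suppose that

$$
\alpha=\frac{p+\varepsilon/s}{m},\qquad \varepsilon=\pm1,\quad s>1,
\qquad\text{and put}\qquad \alpha'=-\frac{s+\varepsilon p^*}{m}. \tag{3.1}
$$

For an integer $j$ and $0\le i<m$, let $k_i\in\{1,\dots,m\}$ be congruent to $\varepsilon p(i-j)$ modulo $m$. Define

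$$
X_j^-(s)=\max_{0\le i<m}\{i+s(k_i-m+m\rho_i)\},\qquad
X_j^+(s)=\min_{0\le i<m}\{i+s(k_i-m\rho_i)\}. \tag{3.2}
$$

These depend only on $j$ modulo $m$. For $j\ge0$, define the possibly empty interval

$$
W_j(s)=\left[\max\left\{\frac{X_j^-(s)-j}m,\ \frac{a(s-1)-j}{m}+\rho_1,\ s\rho_j\right\},\ \ \frac{X_j^+(s)-j}{m}\right]. \tag{3.3}
$$

**Lemma 3.1 (Transfer).** *Let $N\ge1$ and $j\ge0$. If $w\in[t,1-t]\cap W_j(s)$ is $(N-1)$-free for $\alpha'$, then $y=j\alpha+\varepsilon w/s$ is $N$-free for $\alpha$.*

*Proof.* Put $x=j+mw$. Membership in $W_j(s)$ means that

$$
X_j^-(s)\le x\le X_j^+(s),\qquad j+a+m(w-\rho_1)\ge as,\qquad (j+a)w\ge cs. \tag{3.4}
$$

Fix $0\le i\le N$ and $l\in\mathbb Z$, and set

$$
k=\varepsilon\bigl(p(i-j)-lm\bigr),\qquad u=\frac{sk+i-j}{m}.
$$

Then $i\alpha-l-y=\varepsilon(u-w)/s$. We must therefore show that

$$
(i+a)|u-w|\ge cs. \tag{3.5}
$$

Let $r\in\{0,\dots,m-1\}$ be the remainder of $i$ modulo $m$. Then $r\le i$ and $k\equiv k_r\pmod m$.

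If $k\ge1$, then $k\ge k_r$, and

$$
m(u-w)=sk+i-x\ge sk_r+r-X_j^+(s)\ge sm\rho_r\ge sm\rho_i .
$$

This is (3.5).

From now on let $\nu=-k\ge0$. We have

$$
i=s\nu+j+mu,\qquad u\equiv\nu\alpha'\pmod 1,
$$

where the congruence follows from $i-j\equiv\varepsilon p^*k\pmod m$. Consider the concave function

$$
F(v)=(s\nu+j+a+mv)(w-v).
$$

By (3.4), $F(0)\ge cs$. When $u\le w$, the left-hand side of (3.5) equals $F(u)$.

Suppose that $u<0$. Let $u_0=(sk+r-j)/m\le u$. Since $k\le k_r-m$,

$$
m(w-u_0)=x-sk-r\ge X_j^-(s)-s(k_r-m)-r\ge sm\rho_r .
$$

Hence $F(u_0)=(r+a)(w-u_0)\ge cs$. Concavity on $[u_0,0]$ gives (3.5).

Suppose that $u\ge0$. Then $\nu\le i/s<N$, so the hypothesis on $w$ gives $|u-w|\ge\rho_\nu$. There are three possibilities.

- If $u>w$, then (3.4) gives $i+a\ge s(\nu+a)$, and (3.5) follows.
- If $u<w$ and $\nu=0$, then $u$ is an integer. Hence $u=0$, and (3.5) is the inequality $F(0)\ge cs$.
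- If $u<w$ and $\nu\ge1$, then $0\le u\le w-\rho_\nu$. Since $\rho_\nu\le\rho_1$, (3.4) gives $F(w-\rho_\nu)\ge s(\nu+a)\rho_\nu=cs$. Concavity on $[0,w-\rho_\nu]$ gives (3.5). ∎

The number $\alpha'$ does not depend on $j$. We may therefore choose $j$ after $w$ is known, and it is enough that the intervals $W_j(s)$ together cover $[t,1-t]$.

**Lemma 3.2 (Covering).** *Every irrational $\alpha\in(0,1/2)$ has a representation (3.1) for which*

$$
[t,1-t]\subset\bigcup_{j\ge0}W_j(s).
$$

The proof is in Appendix A.

**Theorem 3.3.** *For every real $\alpha$ there is a real $y$ such that*

$$
\langle i\alpha-y\rangle\ge\frac1{6(i+5/9)}\qquad\text{for all integers } i\ge0 .
$$

*In particular, $\kappa\ge1/6$.*

*Proof.* We show by induction on $N$ that every irrational $\alpha$ has an $N$-free point. For $N=0$, take $y=1/2$.

Let $N\ge1$. Adding an integer to $\alpha$ and changing its sign if necessary, we may assume that $\alpha\in(0,1/2)$. Take the representation given by Lemma 3.2. The number $\alpha'$ is irrational, so it has an $(N-1)$-free point $w\in[t,1-t]$. This point lies in some $W_j(s)$, and Lemma 3.1 completes the induction.

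The sets of $N$-free points in $[0,1]$ are compact and nested, so they have a common point. For rational $\alpha$, approximate by irrationals and take a limit point of the corresponding values of $y$. ∎

### 3.2 Norms of the inverse matrix

**Theorem 3.4 (Upper bound).** *For every $b\in(-2,2)$ there is a real $\widetilde b$ such that $\Lambda(b,\widetilde b)\le24$, all the matrices $\widetilde T_n$ are nonsingular, and*

$$
\|\widetilde T_n^{-1}\|_\infty\le\frac{12\,n^2}{\pi\sqrt{4-b^2}}\qquad\text{for all }n\ge3 .
$$

*Proof.* Take $y$ from Theorem 3.3 and choose the corner so that $\eta\equiv y+3\alpha\pmod1$. Then

$$
\langle n\alpha-\eta\rangle\ge\rho_{n-3}=\frac3{18n-44}.
$$

Since $\sin x\ge x/(1+x)$ on $[0,\pi/2]$,

$$
|\delta_n|\ge\frac{3\pi}{18n-44+3\pi}\ge\frac\pi{6n}.
$$

Lemma 2.1 and (2.1) give nonsingularity and the displayed bound.

If $\alpha$ is irrational, then $\mu(\alpha,\eta)\ge1/6$, and (2.2) gives $\Lambda\le24$. If $\alpha$ is rational, then $|\delta_n|$ takes finitely many nonzero values, and $\Lambda=0$. ∎

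## 4 Lower bounds for all corners

Let $\alpha=[0;a_1,a_2,\dots]$ be irrational. Call $\alpha$, and also $b=2\cos\pi\alpha$, **generic** if every finite block of positive integers occurs infinitely often among the partial quotients. By ergodicity of the Gauss map [3, Chapter 3], almost every $\alpha\in(0,1)$ is generic. Hence so is almost every $b\in(-2,2)$.

### 4.1 Location of the shift

Let $p_k/q_k$ be the convergents of $\alpha$, and put

$$
d_k=q_k\alpha-p_k,\qquad D_k=|d_k|,\qquad \theta_k=q_kD_k,\qquad \omega_k=D_{k+1}/D_k .
$$

We use the standard facts

$$
d_{k+1}=-\omega_kd_k,\quad \omega_k=[0;a_{k+2},a_{k+3},\dots],\quad \theta_k<\frac1{a_{k+1}},\quad q_{k+1}D_k=1-\theta_k\omega_k .
$$

We also use the following case of the three-distance theorem: any $q_k+q_{k+1}$ consecutive multiples of $\alpha$ divide $\mathbb R/\mathbb Z$ into arcs of lengths $D_k$ and $D_{k+1}$.

In this subsection, $c>0$ is arbitrary and we assume that

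$$
n\langle n\alpha-\eta\rangle\ge c\qquad\text{for all }n\ge n_*, \tag{4.1}
$$

where $n_*\ge1$. Let $n_k$ be the least integer $n\ge n_*$ such that $\eta\equiv n\alpha+wd_k\pmod 1$ for some $w\in[0,1]$. Write $y_k=1-w$ and $B_k=n_kD_k$. The three-distance theorem gives $n_k<n_*+q_k+q_{k+1}$, so

$$
B_k\le1+\theta_k+n_*D_k. \tag{4.2}
$$

For integers $i,l$, put $n=n_k+(l+1)q_k+iq_{k+1}$ and $u=i\omega_k-l$. Direct substitution gives

$$
nD_k=B_k+i+\theta_k(1-u),\qquad \langle n\alpha-\eta\rangle\le D_k|u-y_k|. \tag{4.3}
$$

**Lemma 4.1.** *Under assumption (4.1), the following hold.*

(i) $B_{k+1}\le1-c/B_k+\omega_k(B_k+\theta_k)$.

(ii) *If $j\ge1$ is an integer and*

$$
\frac c{n_k}+\frac c{n_k+q_k+jq_{k+1}}>D_k-jD_{k+1},
$$

*then $n_{k+1}\le n_k+q_k+(j-1)q_{k+1}$.*

*Proof.* Let $i=\lfloor y_k/\omega_k\rfloor$. Then

$$
\eta\equiv(n_k+q_k+iq_{k+1})\alpha+(y_k/\omega_k-i)\,d_{k+1}\pmod 1,
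$$

so $n_{k+1}\le n_k+q_k+iq_{k+1}$. Multiplying by $D_{k+1}$ gives $B_{k+1}\le\omega_k(B_k+\theta_k)+y_k$. Assumption (4.1) at $n=n_k$ gives $B_k(1-y_k)\ge c$. This proves Part (i).

For Part (ii), suppose that $y_k\ge j\omega_k$. Applying (4.1) at $n_k$ and at $n_k+q_k+jq_{k+1}$ gives

$$
D_k(1-y_k)\ge\frac c{n_k},\qquad D_k(y_k-j\omega_k)\ge\frac c{n_k+q_k+jq_{k+1}}.
$$

Their sum contradicts the hypothesis. Hence $i\le j-1$. ∎

### 4.2 A block that defeats every corner

**Theorem 4.2.** *If $\alpha$ is generic, then $\mu(\alpha,\eta)\le19/100$ for every real $\eta$. In particular, $\kappa\le19/100$.*

*Proof.* Suppose not. Then (4.1) holds with $c=0.19$. For each positive integer $H$, choose $k=k(H)\ge H$ with

$$
(a_{k+1},\dots,a_{k+15})=(H,H,H,H,H,H,\;4,3,6,3,3,2,\;H,2,H).
$$

All limits below are taken as $H\to\infty$.

*Step 1: the large quotients.* By (4.2), $B_k\le1+o(1)$. Also $\omega_k,\dots,\omega_{k+4}\to0$. Five applications of Lemma 4.1(i) bound the upper limits of $B_{k+1},\dots,B_{k+5}$ by

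$$
0.81,\quad0.7655,\quad0.7518,\quad0.7473,\quad0.7458 .
$$

Put $K=k+5$ and $q=q_{K+1}$. Then $q_K/q\to0$ and $qD_K\to1$. Thus $n_K\le0.746\,q$ for large $H$.

*Step 2: the middle block.* We have $\omega_K\to[0;4,3,6,3,3,2]=458/1977$. By the recurrences for $q_k$ and $D_k$,

$$
q_{K+l}/q\to Q_l,\qquad 1977\,qD_{K+l}\to E_l\qquad(0\le l\le6),
$$

with the values in the table below. For the listed $j_l$, define

$$
N_0=0.746,\qquad N_{l+1}=N_l+Q_l+(j_l-1)Q_{l+1},\qquad
Z_l=1977\,c\left(\frac1{N_l}+\frac1{N_l+Q_l+j_lQ_{l+1}}\right).
$$

| $l$ | $Q_l$ | $E_l$ | $N_l$ | $j_l$ | $Z_l$, rounded down | $E_l-j_lE_{l+1}$ |
|---|---|---|---|---|---|---|
| 0 | 0 | 1977 | 0.746 | 3 | 603.7 | 603 |
| 1 | 1 | 458 | 2.746 | 2 | 168.7 | 168 |
| 2 | 4 | 145 | 7.746 | 4 | 54.3 | 53 |
| 3 | 13 | 23 | 50.746 | 2 | 9.05 | 9 |
| 4 | 82 | 7 | 145.746 | 2 | 3.08 | 3 |
| 5 | 259 | 2 | 486.746 | 1 | 1.005 | 1 |
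| 6 | 859 | 1 | 745.746 | | | |

For $l=0,\dots,5$ we have $Z_l>E_l-j_lE_{l+1}$. Hence, for large $H$, the bound $n_{K+l}\le N_lq$ implies the hypothesis of Lemma 4.1(ii) with $j=j_l$. Its conclusion is $n_{K+l+1}\le(N_{l+1}+o(1))q$. The inequalities are strict, so the $o(1)$ terms do not affect the later rows. After six steps,

$$
B_{K+6}\le\frac{745.746}{1977}+o(1)<0.378 .
$$

*Step 3: the last three quotients.* Since $\omega_{K+6}\to0$, Lemma 4.1(i) gives

$$
B_{K+7}\le1-\frac{0.19}{0.378}+o(1)<\frac12 .
$$

Moreover, $\theta_{K+7}\to0$ and $\omega_{K+7}\to1/2$. Apply (4.1) and (4.3) at level $K+7$ with $(i,l)=(0,-1)$, $(0,0)$ and $(1,0)$. Every limit point $y$ of $y_{K+7}$ then satisfies

$$
1-y\ge0.38,\qquad y\ge0.38,\qquad \left|y-\tfrac12\right|\ge\frac{0.19}{1.5}>0.12 .
$$

These three inequalities are incompatible. ∎

### 4.3 Norms of the inverse matrix

**Lemma 4.3.** *If $\alpha$ is generic, then $\mu(\alpha)=\kappa$.*

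*Proof.* Fix $c>\kappa$ and an irrational $\alpha_0\in(0,1)$ with $\mu(\alpha_0)<c$. The open sets

$$
\{y:(i+5)\langle i\alpha_0-y\rangle<c\},\qquad i\ge1,
$$

cover $\mathbb R/\mathbb Z$. By compactness, finitely many suffice. They still cover when $\alpha_0$ is replaced by any number in a sufficiently small open interval $U\ni\alpha_0$.

Suppose that $\mu(\alpha,\eta)>c$, so that (4.1) holds. By genericity and (4.2), there is a $k$ with $\omega_k\in U$ and $B_k\le3$. Choose $i\ge1$ and $l$ so that $u=i\omega_k-l$ satisfies

$$
|u-y_k|=\langle i\omega_k-y_k\rangle<\frac c{i+5}.
$$

Then $-1/2\le u\le3/2$. The integer $n$ in (4.3) therefore satisfies $B_k<nD_k<i+5$. Thus $n>n_*$ and $n\langle n\alpha-\eta\rangle<c$, a contradiction. Hence $\mu(\alpha)\le c$ for every $c>\kappa$. ∎

**Theorem 4.4 (Lower bound and optimal constant).** *For every $b\in(-2,2)$,*

$$
\inf_{\widetilde b\in\mathbb R}\Lambda(b,\widetilde b)\le\frac4\kappa,\qquad\text{where}\qquad \frac{400}{19}\le\frac4\kappa\le24 .
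$$

*The infimum equals $4/\kappa$ for every generic $b$, and hence for almost every $b$. In particular, for generic $b$ and every real $\widetilde b$, there are infinitely many $n$ with*

$$
\|\widetilde T_n^{-1}\|_\infty>\frac{21\,n^2}{\pi^2\sqrt{4-b^2}} .
$$

*Proof.* For irrational $\alpha$, (2.2) shows that the infimum is $4/\mu(\alpha)$. For rational $\alpha$ it is zero, by the proof of Theorem 3.4. The statements now follow from Lemma 4.3 and Theorems 3.3 and 4.2. ∎

It is essential that the corner be fixed. If $\widetilde b$ may depend on $n$, one can arrange $|\delta_n|=1$, and (2.1) gives a linear bound.

## 5 Application to Fisher's problem

The quadratic growth of the inverse cancels the factor $h^2$ in (1.2). The constants above therefore become limits on the admissible nonlinearity. In Fisher's problem, $f(u)=\lambda u(1-u)$, they also decide the stability of the zero solution.

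**Theorem 5.1.** *Let $|b|<2$, and put $g=\sqrt{4-b^2}$.*

(i) *If $L^2L_c<\pi^2g/24$, some real corner makes (1.2) hold for all large $n$. If $b$ is generic and $L^2L_c\ge\pi^2g/21$, then for every real corner (1.2) fails for infinitely many $n$.*

(ii) *Let $f(u)=\lambda u(1-u)$. If $|\lambda|L^2<4\pi g/24$, some real corner makes $\boldsymbol u=0$ a locally attracting fixed point of (1.1) for all large $n$. If $b$ is generic and $|\lambda|L^2\ge4\pi g/21$, then for every real corner this fixed point is linearly unstable for infinitely many $n$.*

*Proof.* The upper limit of the left-hand side of (1.2) is $L^2L_c\Lambda/(\pi^2g)$. Part (i) follows from Theorems 3.4 and 4.4.

In Part (ii), the Jacobian at zero is the symmetric matrix $\lambda h^2\widetilde T_n^{-1}$. For irrational $\alpha$, at most one order is singular, and (2.2) shows that the spectral radius has upper limit $|\lambda|L^2\Lambda/(4\pi g)$. The same two theorems apply. For rational $\alpha$ and the corner of Theorem 3.4, the spectral radius tends to zero by (2.1). ∎

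## 6 Conclusion

For almost every non-dominant Toeplitz part, no fixed real corner prevents quadratic growth of the inverse along a subsequence of orders. The best attainable normalized constant is $4/\kappa$, and it lies between $400/19$ and $24$. Thus the asymptotic bound in Theorem 3.4 can be improved by less than $13$ percent for almost every $b$. Finding the optimal constant is equivalent to finding $\kappa$ within the interval (1.3), which we leave open.

## Appendix A. Proof of Lemma 3.2

We use the constants of Section 3. Tables 1 and 2 divide $[0,1/2]$ into 35 intervals, numbered from left to right. Each row specifies $p/m$ and $\varepsilon$, and then $s=1/|m\alpha-p|$. The entries come from substituting $\rho_i=3/(18i+10)$ into (3.2) and (3.3). All decimal intervals are rounded inward.

### A.1 Intervals that end at $p/m$

Here $s$ ranges over $[s_0,\infty)$. Define

$$
I_j(s)=\bigl[\max\{X_j^-(s),\ a(s-1)+tm\},\ X_j^+(s)\bigr],
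$$

which depends only on $j$ modulo $m$.

We claim that the covering holds if $s\ge3m/2$ and $I_j(s)$ has length at least $m$. Given $w\in[t,1-t]$, change $j$ by a multiple of $m$ so that $j+mw\in I_j(s)$. The first two conditions in (3.4) hold, because $\rho_1<t$. Also $j+a\ge as-m(w-t)$, so

$$
(j+a)w-cs\ge(w-t)(as-mw)\ge0 .
$$

This is the third condition in (3.4), and it forces $j\ge0$. Thus $w\in W_j(s)$, as claimed.

The right endpoint of $I_j(s)$ minus its left endpoint is a concave, piecewise linear function of $s$. If its slope at infinity is positive, it is increasing. It therefore suffices to check three things:

- $s_0\ge3m/2$;
- $I_j(s_0)$ has length at least $m$;
- $\lim_{s\to\infty}I_j(s)/s$ has positive length.

All three hold in every row of Table 1. The column "$i$" gives the indices in (3.2) that determine the two endpoints of $I_j(s_0)$. A star means that the left endpoint is $a(s_0-1)+tm$.

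**Table 1.**

| No. | range of $\alpha$ | $p/m$ | $\varepsilon$ | $s_0$ | $j$ | $i$ | $I_j(s_0)$ | $\lim I_j(s)/s$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 0, 3/16 | 0/1 | + | 16/3 | 0 | ∗, 0 | [2.71, 3.73] | [.56, .70] |
| 2 | 3/16, 1/5 | 1/5 | − | 16 | 4 | ∗, 3 | [9.84, 15.25] | [.56, .76] |
| 3 | 1/5, 7/33 | 1/5 | + | 33/2 | 2 | ∗, 3 | [10.12, 15.63] | [.56, .76] |
| 4 | 7/33, 3/14 | 3/14 | − | 33 | 3 | 3, 12 | [24.66, 38.86] | [.66, .81] |
| 5 | 3/14, 5/23 | 3/14 | + | 23 | 7 | ∗, 12 | [16.43, 30.72] | [.56, .81] |
| 7 | 1/4, 4/15 | 1/4 | + | 15 | 1 | ∗, 2 | [8.98, 13.08] | [.56, .73] |
| 10 | 5/18, 2/7 | 2/7 | − | 18 | 2 | ∗, 5 | [11.55, 19.22] | [.56, .79] |
| 11 | 2/7, 16/55 | 2/7 | + | 55/2 | 2 | ∗, 0 | [16.83, 24.75] | [.56, .82] |
| 16 | 3/10, 53/175 | 3/10 | + | 35 | 2 | 2, 0 | [24.83, 35] | [.66, .82] |
| 18 | 27/89, 17/56 | 17/56 | − | 89 | 28 | ∗, 51 | [65.69, 123.88] | [.68, .81] |
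| 19 | 17/56, 113/372 | 17/56 | + | 93 | 18 | ∗, 51 | [67.92, 127.16] | [.56, .81] |
| 22 | 31/102, 7/23 | 7/23 | − | 102 | 5 | 5, 18 | [75.38, 98.92] | [.69, .79] |
| 23 | 7/23, 47/154 | 7/23 | + | 154/3 | 8 | ∗, 18 | [34.87, 58.72] | [.56, .79] |
| 24 | 47/154, 11/36 | 11/36 | − | 77 | 18 | ∗, 31 | [53.03, 93.35] | [.56, .80] |
| 25 | 11/36, 67/219 | 11/36 | + | 73 | 12 | ∗, 0 | [50.8, 87.6] | [.56, .83] |
| 26 | 67/219, 4/13 | 4/13 | − | 219/5 | 5 | ∗, 8 | [27.68, 40.70] | [.56, .74] |
| 27 | 4/13, 17/55 | 4/13 | + | 55 | 11 | ∗, 8 | [33.9, 49.07] | [.56, .74] |
| 29 | 14/45, 5/16 | 5/16 | − | 45 | 8 | ∗, 11 | [29.25, 45.61] | [.56, .76] |
| 30 | 5/16, 31/99 | 5/16 | + | 99 | 11 | ∗, 8 | [59.25, 76.14] | [.56, .68] |
| 32 | 19/60, 1/3 | 1/3 | − | 20 | 2 | ∗, 1 | [11.46, 14.57] | [.56, .67] |
| 33 | 1/3, 5/14 | 1/3 | + | 14 | 1 | ∗, 2 | [8.13, 13.26] | [.56, .80] |
| 35 | 7/17, 1/2 | 1/2 | − | 17/3 | 0 | 0, 1 | [3.4, 5.45] | [.60, .78] |

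### A.2 The remaining intervals

Here $s$ ranges over a bounded interval. Write $W_j(s)=[W_j^-(s),W_j^+(s)]$. By (3.2) and (3.3), $W_j^-$ is convex and $W_j^+$ is concave.

A single interval $W_j(s)$ covers $[0.3,0.7]$ if

$$
W_j^-\le0.3,\qquad W_j^+\ge0.7 .
$$

An ordered pair $W_j(s),W_{j'}(s)$ covers it if

$$
W_j^-\le0.3,\qquad W_{j'}^-\le W_j^+,\qquad W_{j'}^+\ge0.7 .
$$

By convexity, each of these inequalities holds throughout a range of $s$ once it holds at both ends. Table 2 verifies them at both ends.

**Table 2.**

| No. | range of $\alpha$ | $p/m$ | $\varepsilon$ | $j$ or $j,j'$ | $s$ and intervals at the left end | $s$ and intervals at the right end |
|---|---|---|---|---|---|---|
| 6 | 5/23, 1/4 | 0/1 | + | 2 | 23/5: [.3, 1.22] | 4: [.261, .8] |
| 8 | 4/15, 3/11 | 1/4 | + | 9, 6 | 15: [.262, 1.021], [.552, 1.5] | 11: [.192, .282], [.280, .7] |
| 9 | 3/11, 5/18 | 1/4 | + | 6, 5 | 11: [.280, .7], [.33, 1.282] | 9: [.229, .3], [.27, .913] |
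| 12 | 16/55, 12/41 | 2/7 | + | 16, 15 | 55/2: [.277, 1.25], [.947, 1.675] | 41/2: [.207, .35], [.220, .885] |
| 13 | 12/41, 5/17 | 2/7 | + | 15, 9 | 41/2: [.220, .885], [.370, 1.35] | 17: [.183, .49], [.297, .9] |
| 14 | 5/17, 8/27 | 2/7 | + | 9, 8 | 17: [.297, .9], [.822, 1.49] | 27/2: [.236, .45], [.447, 1.095] |
| 15 | 8/27, 3/10 | 1/3 | − | 5 | 9: [.27, .702] | 10: [.3, .928] |
| 17 | 53/175, 27/89 | 3/10 | + | 22 | 35: [.283, 1.3] | 89/3: [.220, .766] |
| 20 | 113/372, 55/181 | 7/23 | − | 78, 51 | 372/5: [.158, .250], [.241, 1.131] | 181/2: [.193, .831], [.715, 1.687] |
| 21 | 55/181, 31/102 | 7/23 | − | 74, 78 | 181/2: [.203, .687], [.193, .831] | 102: [.229, 1.083], [.6, 1.246] |
| 28 | 17/55, 14/45 | 1/3 | − | 8 | 55/4: [.268, .776] | 15: [.293, 1.059] |
| 31 | 31/99, 19/60 | 1/3 | − | 11, 8 | 33/2: [.238, .398], [.322, 1.398] | 20: [.289, 1.190], [.959, 2.190] |
| 34 | 5/14, 7/17 | 0/1 | + | 1 | 14/5: [.3, .96] | 17/7: [.261, .7] |

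The 35 ranges exhaust $[0,1/2]$, and $s>1$ in each of them. This proves the lemma. ∎
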